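\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\EG}{\mathbb E_{\mathrm G}}
\newcommand{\PP}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\h}{\mathsf h}
\newcommand{\AG}{A^{\mathrm G}}
\newtheorem{Thm}{Theorem}
\newtheorem{Def}{Definition}
\newtheorem{Rmk}{Remark}
\newtheorem{Prp}{Proposition}
\newtheorem{Lem}{Lemma}
\numberwithin{equation}{section}

\title{Single-pattern condensation and Gaussian noise in the Hopfield model at every positive load and temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Hopfield network of $N$ neurons at equilibrium is expected to condense on at most one pattern, its other overlaps forming a Gaussian noise of size $N^{-1/2}$. We prove this for independent unbiased binary patterns, at every fixed positive load and temperature, without assuming replica symmetry. We then describe the noise more precisely, for the Gibbs measure when no retrieval state attains the pressure, and for the state that retrieves a prescribed pattern otherwise.

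(i) The law of finitely many replicas of the associated Boltzmann machine is mutually contiguous with the one obtained when the non-retrieved patterns are Gaussian. The two log-partition functions, not divided by $N$, stay at bounded Wasserstein distance.

(ii) The law of the whole non-retrieved hidden layer is rotation invariant up to $O(N^{-1/2})$ in total variation. The largest non-retrieved overlap, normalized by the empirical variance, has a Gumbel limit.

The non-condensation hypothesis of Agliari, Barra, Bianco, Fachechi and Pallara follows for these states. Without conditioning, it is false in the retrieval region. The recent formula for the limiting pressure is used only to control overlaps of order one.
\end{abstract}

\noindent\textbf{Keywords:} Hopfield model, universality, spin glasses, Kac walk

\section{Introduction}

A Hopfield network \cite{Hop} with $N$ neurons and about $\alpha N$ random patterns is described by its overlaps $m_\mu$ with the patterns. The theory of Amit, Gutfreund and Sompolinsky \cite{AGS} divides these into two groups. The condensed overlaps are of order one, and at equilibrium there should be at most one of them. All the others are of order $N^{-1/2}$ and are treated as Gaussian noise.

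Agliari, Barra, Bianco, Fachechi and Pallara \cite[App.~A]{ABBFP} turned this premise into a precise \emph{non-condensation hypothesis}. It asks that the quenched moments satisfy
\begin{equation}\label{eq:NC}
\E\,\omega(m_\mu^4)\le C N^{-2}
\end{equation}
for all patterns but a distinguished one, uniformly along an interpolation between binary and Gaussian patterns. They showed that \eqref{eq:NC} allows these patterns to be replaced by Gaussian ones in the pressure, and they proved it for inverse temperatures $\beta<1$. They expected it to hold in the whole spin-glass phase and in the retrieval region. We answer this question in both regions, and we show that the noise is Gaussian in a much stronger sense than \eqref{eq:NC} suggests.

The difficulty lies in the scales between $N^{-1/2}$ and $1$. The limiting pressure does not see them, and the usual replacement argument needs \eqref{eq:NC} as an input. We break this circle by comparing \emph{probabilities}, up to a multiplicative factor, one scale at a time. Let $z_\mu\approx\sqrt{\beta N}\,m_\mu$ be the hidden variables of the associated Boltzmann machine. If they are confined to $\sum_\mu z_\mu^4\le 2L$, changing the law of the patterns multiplies any probability by at most $e^{CL/N}$. For Gaussian patterns, rotation invariance gives the event $\sum_\mu z_\mu^4>L$ probability at most $Ce^{-c\sqrt L}$, once $L/N$ is large. The second factor beats the first up to $L=\delta N^2$, which is the scale of macroscopic overlaps.

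Sec.~\ref{sec:def} contains the definitions and the two main results that we import. Sec.~\ref{sec:main} states our theorems, Sec.~\ref{sec:proof} proves them, and Sec.~\ref{sec:disc} discusses their limits. Two facts about the limiting pressure are proved in App.~\ref{app}.

\paragraph{Known results and new contributions.}
The closest earlier work is of three kinds.
\begin{itemize}
\item[\it i)] \emph{Overlaps.} Central limit theorems are known at vanishing load \cite{Gentz}. At small load and low temperature the Gibbs measure concentrates near the patterns \cite{BGP}. Talagrand \cite{Tal1,Tal2} obtained fine estimates in part of the replica-symmetric region. For $\beta>1$ and broken replica symmetry we know of no earlier bound on the scale $N^{-1/2}$, apart from the second moment bound given by the norm of the pattern matrix.

\item[\it ii)] \emph{The pressure.} A formula for Gaussian patterns was announced in \cite{CCM}, and the existence of the limit for binary patterns was proved in \cite{BD}. Ali, Boursier, Chen, Ho, Issa and Mourrat \cite{Ali} identified the limit and showed that one binary pattern with a Gaussian bulk reproduces it. This is universality of $\log Z$ up to $o(N)$. They expect that a Gibbs sample has a macroscopic overlap with at most one pattern.

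\item[\it iii)] \emph{Replacement.} Lindeberg's method was applied to spin glasses in \cite{CH,Gen}, among others. Comparisons whose error is bounded by the compared quantity itself are familiar in random matrix theory \cite{KY}.
\end{itemize}
Our contributions, all for fixed $\alpha,\beta\in(0,\infty)$, are the following.
\begin{itemize}
\item[\it a)] \emph{Condensation on at most one pattern.} For binary patterns, all overlaps but the largest are $O(\sqrt{\log N/N})$ and have Gaussian empirical moments (Thm.~\ref{thm:single}). This confirms the expectation of \cite{Ali} on the microscopic scale.

\item[\it b)] \emph{Universality of the Gibbs measure and rotational symmetry.} Once macroscopic hidden variables are cut off, the model is contiguous to the Gaussian one and is rotation invariant up to $O(N^{-1/2})$ (Thms.~\ref{thm:univ} and \ref{thm:rot}). This holds for any prior on the neurons and for independent sub-Gaussian entries with three Gaussian moments.

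\item[\it c)] \emph{The non-condensation hypothesis.} If no retrieval state attains the pressure, the cutoff can be removed and \eqref{eq:NC} holds. This covers every positive temperature when $\alpha>(\pi/2-1)^2$. At all other parameters the same is true after conditioning on the retrieval of a prescribed pattern. In the retrieval region \eqref{eq:NC} fails without this conditioning (Thm.~\ref{thm:states}).
\end{itemize}

\section{Hopfield networks: definitions and known results}\label{sec:def}

Throughout, $\alpha,\beta\in(0,\infty)$ are fixed, $K=K(N)$ satisfies $K/N\to\alpha$, and $\Sigma_N=\{-1,1\}^N$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $\ell^p$ norm and $\|X\|$ for the operator norm. The letters $G$ and $\epsilon$ denote a standard Gaussian variable and an independent uniform sign.

\begin{Def}[Hopfield model and its interpolation]\label{def:hop}
Let $t\in[0,1]$. The patterns $\xi^0,\dots,\xi^K\in\R^N$ have independent entries. Those of $\xi^0$ are uniform signs, and the others are distributed as $\sqrt t\,\epsilon+\sqrt{1-t}\,G$. Put $m_\mu(\sigma)=\xi^\mu\cdot\sigma/N$. The Gibbs measure on $\Sigma_N$ is proportional to $\exp\big(\frac{\beta N}2\sum_{\mu=0}^K m_\mu^2\big)$.
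\end{Def}

The Hopfield model is the case $t=1$, and the mixed model of \cite{ABBFP} is the case $t=0$. Much of our argument applies to a wider class of networks.

\begin{Def}[Admissible ensembles]
Fix $b\ge1$. The law of an $N\times K$ matrix $X$ is admissible if its entries are independent and each entry $\xi$ satisfies
\[
\E\xi=\E\xi^3=0,\qquad \E\xi^2=1,\qquad \E e^{x\xi}\le e^{bx^2/2}\quad(x\in\R).
\]
We write $\EG$ for the expectation when all entries are standard Gaussian.
\end{Def}

The patterns of Def.~\ref{def:hop} are admissible with $b=1$.

\begin{Def}[Boltzmann machine with a prior]\label{def:rbm}
A prior is any probability measure $\nu$ on $\Sigma_N$ that does not depend on $X$. Let $g(\sigma)=X^{\mathsf T}\sigma/\sqrt N$ and let $\gamma$ be the standard Gaussian measure on $\R^K$. For a Borel set $D$ with $\gamma(D)>0$, put
\[
Z_D=\sum_\sigma\nu(\sigma)\int_D e^{\sqrt\beta\,z\cdot g(\sigma)}\gamma(dz).
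\]
We denote by $\omega_D$ the corresponding probability measure on pairs $(\sigma,z)$, and also its powers, which govern the replicas $(\sigma^\ell,z^\ell)$. The subscript is dropped when $D=\R^K$. The quenched law is $\E\omega_D$. Finally,
\[
B(L)=\{z:\|z\|_4^4\le L\}.
\]
\end{Def}

\begin{Rmk}
Under $\omega$, the law of $\sigma$ is proportional to $\nu(\sigma)e^{\beta|g(\sigma)|^2/2}$, and
\begin{equation}\label{eq:HS}
z=\sqrt\beta\,g(\sigma)+W,
\end{equation}
with $W$ a standard Gaussian vector independent of $(X,\sigma)$. There are thus two ways to fit Def.~\ref{def:hop} into Def.~\ref{def:rbm}, and in both $g_\mu=\sqrt N m_\mu$. We may use all $K+1$ patterns as columns of $X$, with the uniform prior. Or we may condition on one pattern $\xi^\rho$ and take $\nu\propto e^{\beta Nm_\rho^2/2}$.
\end{Rmk}

For an integrable random variable $\h$, let $h_i$ be independent copies of $\h$, independent of $X$, and set
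\[
\AG_N[\h]=\frac1N\,\EG\log\Big(2^{-N}\sum_\sigma\exp\Big(\frac\beta2|g(\sigma)|^2+\sum_ih_i\sigma_i\Big)\Big),
\]
where the expectation includes the $h_i$. Let $\mathcal P_{<1}$ be the set of probability measures with compact support in $[0,1)$. For $a\ge0$ and $\zeta\in\mathcal P_{<1}$, write $\zeta(q)=\zeta([0,q])$ and let $\phi_{a,\zeta}$ solve the Parisi equation
\begin{equation}\label{eq:PDE}
-\partial_q\phi=a\big(\phi_{xx}+\zeta(q)\phi_x^2\big),\qquad \phi(1,x)=\log\cosh x .
\end{equation}
Put $\mathcal E(\zeta)=\frac12\int_0^1\big[(\int_q^1\zeta(q')dq')^{-1}-(1-q)^{-1}\big]dq$.

\begin{Thm}[Limiting pressure: Ali--Boursier--Chen--Ho--Issa--Mourrat]\label{thm:ali}
If $\h$ is a finite linear combination of independent uniform signs, then $\AG_N[\h]$ converges to
\begin{equation}\label{eq:formula}
\AG[\h]=\sup_{r>0}\Big\{\alpha\Big(\log r-\frac{r^2-1}2\Big)+\inf_{\zeta\in\mathcal P_{<1}}\big[\E\phi_{\alpha\beta r^2/2,\zeta}(0,\h)+\alpha\mathcal E(\zeta)\big]\Big\}.
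\end{equation}
\end{Thm}

This is \cite[Thm.~1.3]{Ali}.

\begin{Rmk}\label{rmk:W1}
Both $\AG_N$ and $\AG$ are $1$-Lipschitz in the law of $\h$ for the Wasserstein distance $W_1$. By the central limit theorem, the convergence extends to linear combinations of independent signs and Gaussians. It is uniform on $W_1$-compact families of such laws.
\end{Rmk}

\begin{Def}[Phases and reference state]\label{def:phases}
For $m\ge0$ let $\Lambda(m)=\AG[\beta m\epsilon]-\beta m^2/2$. Let $A=\max\Lambda\ge0$, and let $\M\subset[0,1]$ be the compact set of maximizers. The \emph{non-retrieval region} is the set of $(\alpha,\beta)$ with $\M=\{0\}$. The \emph{retrieval region} is the set where $0\notin\M$.

If $\M=\{0\}$, the \emph{reference state} is the Gibbs measure of Def.~\ref{def:hop}. Otherwise we fix $\underline m\in(0,\max\M)$, and the reference state is that measure conditioned on $m_0\ge\underline m$. Given $\xi^0$, it is a network as in Def.~\ref{def:rbm}, with columns $\xi^1,\dots,\xi^K$ and prior proportional to $e^{\beta Nm_0^2/2}$ or to $e^{\beta Nm_0^2/2}1_{\{m_0\ge\underline m\}}$.
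\end{Def}

By \cite[Cor.~1.5 and Prop.~1.6]{Ali}, $A$ is the limiting pressure of the Hopfield model, $\M=\{0\}$ for $\beta\le1$, and the retrieval region is not empty. The non-retrieval region comprises the paramagnetic and spin-glass phases.

For a function $f$ on $SO(K)$, let $\Pi_{\mu\mu'}f(O)$ be the average of $f(O'O)$ over the rotations $O'$ of the coordinate plane $(\mu,\mu')$.

\begin{Thm}[Spectral gap of the Kac walk: Janvresse, Maslen]\label{thm:kac}
There is an absolute constant $C$ such that, for all $K\ge2$ and all $f$ in $L^2$ of the Haar measure of $SO(K)$,
\[
\operatorname{Var}(f)\le\frac CK\sum_{\mu<\mu'}\|f-\Pi_{\mu\mu'}f\|_{L^2}^2 .
\]
\end{Thm}

See \cite{Jan,Mas}, and also \cite{CCL}.

\section{Main results: condensation, universality and rotational symmetry}\label{sec:main}

All statements hold for $N$ large enough. Positive constants $c,C$ may depend on $\alpha,\beta,b$, on the number $n$ of replicas and on other fixed parameters of the statement. Neither the constants nor the threshold on $N$ depend on the ensemble or on $t$. In statements about arbitrary priors they do not depend on the prior.

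\begin{Thm}[Single-pattern condensation]\label{thm:single}
Consider the Hopfield model ($t=1$) at any $\alpha,\beta\in(0,\infty)$. Let $\mu_*$ be the first index maximizing $|m_\mu|$, and put $s=\frac NK\sum_{\mu\ne\mu_*}m_\mu^2$. Fix $\theta>0$ and integers $p,d\ge1$. With quenched probability at least $1-N^{-d}$:
\begin{itemize}
\item[i)] $\max_{\mu\ne\mu_*}|m_\mu|\le C\sqrt{\log N/N}$;
\item[ii)] $c\le s\le C$ and $\big|\frac1K\sum_{\mu\ne\mu_*}(\sqrt Nm_\mu)^p-s^{p/2}\,\E G^p\big|\le N^{-1/3}$;
\item[iii)] $|m_{\mu_*}|$ is within $\theta$ of $\M$, and it is either at most $C\sqrt{\log N/N}$ or at least $c$.
\end{itemize}
\end{Thm}

The next two theorems concern the sector in which no hidden variable is macroscopic. They do not use Thm.~\ref{thm:ali}.

\begin{Thm}[Universality of the uncondensed sector]\label{thm:univ}
There is $\delta=\delta(\alpha,\beta,b)\in(0,1]$ such that the following holds with $U=B(\delta N^2)$, for every prior and every admissible ensemble. For each $n\ge1$ and each non-random Borel set $F\subset(\Sigma_N\times\R^K)^n$,
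\begin{equation}\label{eq:contig}
\E\omega_U(F)\le C\,\EG\omega(F)+e^{-c\sqrt N},\qquad
\EG\omega(F)\le C\,\E\omega_U(F)+e^{-c\sqrt N}.
\end{equation}
Moreover, for every $1$-Lipschitz $f:\R\to\R$,
\begin{equation}\label{eq:logZ}
|\E f(\log Z_U)-\EG f(\log Z)|\le C .
\end{equation}
\end{Thm}

\begin{Rmk}
By \eqref{eq:contig}, a property of finitely many replicas holds with probability tending to one in one model if and only if it does in the other. By \eqref{eq:logZ} and Kantorovich duality, the two log-partition functions can be coupled at bounded mean distance. Their fluctuations therefore agree on every diverging scale.
\end{Rmk}

\begin{Thm}[Rotational symmetry]\label{thm:rot}
In the setting of Thm.~\ref{thm:univ}, let $N^{-1/8}\le\lambda\le1$ and put $y^\ell=g(\sigma^\ell)+\lambda V^\ell$, where the $V^\ell$ are standard Gaussian vectors independent of each other and of everything else. Let $P$ be the law of $(\sigma^\ell,z^\ell,y^\ell)_{\ell\le n}$ under $\E\omega_U$. Let $\bar P$ be the law of $(\sigma^\ell,Oz^\ell,Oy^\ell)_{\ell\le n}$, where $O$ is an independent Haar element of $SO(K)$. Then
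\[
\|P-\bar P\|_{\mathrm{TV}}\le C\lambda^{-4}N^{-1/2}.
\]
In particular, the laws of $(\sigma^\ell,z^\ell)_{\ell\le n}$ and $(\sigma^\ell,Oz^\ell)_{\ell\le n}$ differ by at most $CN^{-1/2}$.
\end{Thm}

The last theorem removes the cutoff.

\begin{Thm}[The reference state]\label{thm:states}
Let $\alpha,\beta\in(0,\infty)$ and $t\in[0,1]$, and let $\omega$ be the reference state.
\begin{itemize}
\item[i)] $\E\omega(z\notin U)\le e^{-cN}$, and Thms.~\ref{thm:univ} and \ref{thm:rot} hold with $\omega,Z$ in place of $\omega_U,Z_U$. If $\M=\{0\}$, the same is true with the uniform prior and all $K+1$ patterns as columns, so that the comparison is with the fully Gaussian model.
\item[ii)] For $1\le\mu\le K$ and $x\ge0$, we have $\E\omega(\sqrt N|m_\mu|\ge x)\le Ce^{-cx^2}$. In particular \eqref{eq:NC} holds, uniformly in $t$.
\item[iii)] With $s_0=\frac NK\sum_{\mu=1}^Km_\mu^2$, for every $x\in\R$,
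\[
\lim_{N\to\infty}\E\omega\Big(\frac N{s_0}\max_{1\le\mu\le K}m_\mu^2\le2\log K-\log(\pi\log K)+2x\Big)=e^{-e^{-x}} .
\]
\end{itemize}
In the retrieval region, the unconditioned Gibbs measure at $t=1$ gives every $m_\mu^4$ a quenched mean of at least $c/N$, so \eqref{eq:NC} fails for it.
\end{Thm}

No conditioning is needed in the following explicit range.

\begin{Prp}\label{prp:explicit}
If $\alpha>(\pi/2-1)^2\approx0.326$, then $\M=\{0\}$ for every $\beta\in(0,\infty)$.
\end{Prp}

\section{Comparison strategy and proofs of the main theorems}\label{sec:proof}

Sec.~\ref{sec:comp} sets up the multiplicative comparison. Sec.~\ref{sec:gap} applies it scale by scale, and Sec.~\ref{sec:rot} applies it to two patterns at a time. Sec.~\ref{sec:macro} treats the macroscopic overlaps, and Sec.~\ref{sec:end} assembles the results. We use standard concentration inequalities as found in \cite{Led,Ver}.

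\subsection{A multiplicative replacement bound}\label{sec:comp}

For a position $e=(i,\mu)$, we write $\partial_e$ for the derivative in the entry $X_e$, and $X+xe$ for the matrix with $x$ added to that entry. Put $\kappa=1/(16b)$.

\begin{Lem}\label{lem:lind}
Take two admissible ensembles, with entry laws $\pi^0_e$ and $\pi^1_e$, that agree outside a set $I$ of positions. For $\tau\in[0,1]$, let $\E_\tau$ refer to the admissible ensemble with entry laws $(1-\tau)\pi^0_e+\tau\pi^1_e$. Let $\Phi$ be a smooth function of at most exponential growth, and suppose that
\[
|\partial_e^4\Phi(X+xe)|\le e^{\kappa x^2}\Psi_e(X)\qquad\text{for all }X,\ x\in\R,\ e\in I .
\]
Then $|\frac d{d\tau}\E_\tau\Phi|\le C\sum_{e\in I}\E_\tau\Psi_e$, where $C$ depends only on $b$.
\end{Lem}

\begin{proof}
The function $\E_\tau\Phi$ is a polynomial in $\tau$. Its derivative is $\sum_{e\in I}\E_\tau J_e$, where $J_e$ is the integral of $\Phi$ in the entry $e$ against $\pi_e^1-\pi_e^0$. Expand $\Phi$ in that entry to third order around $0$. The polynomial part cancels, since three moments agree. Hence, whenever $|X_e|\le2$,
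\[
|J_e|\le\frac{\Psi_e(X)}{24}\int x^4e^{\kappa(|x|+2)^2}(\pi^0_e+\pi^1_e)(dx)\le C\Psi_e(X).
\]
Here we used $\kappa(|x|+2)^2\le x^2/(8b)+1$ and $\E e^{\xi^2/(4b)}\le\sqrt2$. The quantity $J_e$ does not depend on $X_e$, and $\PP(|X_e|\le2)\ge3/4$. Therefore $\E_\tau|J_e|\le\frac43C\,\E_\tau\Psi_e$.
\end{proof}

\begin{Prp}\label{prp:comp}
Let $L\le N^2$ and $D\subset B(L)$ with $\gamma(D)>0$. Let $\E,\E'$ refer to two admissible ensembles. For every prior and every non-random function $F\ge0$ of $n$ replicas,
\begin{equation}\label{eq:mult}
\E\omega_D(F)\le e^{CL/N}\,\E'\omega_D(F).
\end{equation}
If $f$ is smooth and its derivatives of orders $1$ to $4$ are bounded by $3$, then
\begin{equation}\label{eq:add}
|\E f(\log Z_D)-\E'f(\log Z_D)|\le CL/N .
\end{equation}
The constant depends only on $\beta,b,n$.
\end{Prp}

\begin{proof}
Fix a point $(\sigma^\ell,z^\ell)_{\ell\le n}$ with all $z^\ell\in D$. The density of the replicas at this point, relative to $(\nu\otimes\gamma)^{\otimes n}$, is
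\[
\varrho(X)=Z_D^{-n}\exp\Big(\sqrt\beta\sum_{\ell\le n}z^\ell\cdot g(\sigma^\ell)\Big).
\]
For $e=(i,\mu)$, the derivative $\partial_e^j\log Z_D$ is the $j$-th cumulant of $\sqrt{\beta/N}\,\sigma_iz_\mu$ under $\omega_D$. By H\"older's inequality, for $1\le j\le4$,
\begin{equation}\label{eq:logder}
|\partial_e^j\log Z_D|\le C\Big(\frac{\omega_D(z_\mu^4)}{N^2}\Big)^{j/4},\qquad
|\partial_e^j\log\varrho|\le C\Big(\frac{T_\mu}{N^2}\Big)^{j/4},
\end{equation}
where $T_\mu=\omega_D(z_\mu^4)+\sum_\ell(z_\mu^\ell)^4$. The chain rule gives $|\partial_e^4\varrho|\le CN^{-2}T_\mu\varrho$.

On $D$ we have $|z_\mu|\le\sqrt N$. Replacing $X$ by $X+xe$ thus changes each Boltzmann weight by a factor between $e^{-\sqrt\beta|x|}$ and $e^{\sqrt\beta|x|}$. It multiplies $T_\mu\varrho$ by at most $e^{C|x|}\le C'e^{\kappa x^2}$. So Lem.~\ref{lem:lind} applies with $\Psi_e=CN^{-2}T_\mu\varrho$. Since $\sum_{i,\mu}T_\mu\le(n+1)NL$, we get
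\[
\Big|\frac d{d\tau}\E_\tau\varrho\Big|\le\frac{CL}N\,\E_\tau\varrho .
\]
Hence $\E\varrho\le e^{CL/N}\E'\varrho$ at every point, and integration against $F$ gives \eqref{eq:mult}.

For $\Phi=f(\log Z_D)$, the same argument and the first bound in \eqref{eq:logder} allow $\Psi_e=CN^{-2}\omega_D(z_\mu^4)$. Summing over $e$ gives \eqref{eq:add}.
\end{proof}

\subsection{Absence of intermediate scales and universality}\label{sec:gap}

For every admissible ensemble we have \cite[Thm.~4.4.5]{Ver}
\begin{equation}\label{eq:op}
|g(\sigma)|\le\|X\|,\qquad \PP(\|X\|\ge x)\le e^{-cx^2}\quad\text{for }x\ge C_1\sqrt N .
\end{equation}

\begin{Lem}\label{lem:gauss}
For every prior, the law of $z$ under $\EG\omega$ is rotation invariant. There is a constant $L_0\ge6K/N$ such that, for all $x\ge0$ and $L\ge L_0N$,
\[
\EG\omega(|z_\mu|\ge x)\le Ce^{-cx^2},\qquad \EG\omega(z\notin B(L))\le Ce^{-c\sqrt L}.
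\]
\end{Lem}

\begin{proof}
For an orthogonal matrix $O$, the map $X\mapsto XO^{\mathsf T}$ preserves the Gaussian ensemble and rotates the Gibbs law of $z$ by $O$. Hence $z=|z|\Theta$, with $\Theta$ uniform on the unit sphere and independent of $|z|$. By \eqref{eq:HS} and \eqref{eq:op}, $|z|\ge x$ has probability at most $2e^{-cx^2}$ for $x\ge C_2\sqrt N$.

Let $\|z\|_*$ stand for $|z_\mu|$ or $\|z\|_4$. Both are $1$-Lipschitz and at most $|z|$, which settles the levels $x\ge C_2\sqrt N$. For smaller $x$,
\[
\EG\omega(\|z\|_*\ge x)\le2e^{-cx^2}+\PP\big(\|\Theta\|_*\ge x/(C_2\sqrt N)\big).
\]
By concentration on the sphere, the last term is at most $2e^{-cx^2}$ once $x\ge2C_2\sqrt N\,\E\|\Theta\|_*$. To conclude, note that $\E|\Theta_\mu|\le K^{-1/2}$ and $\E\|\Theta\|_4\le(3/K)^{1/4}$.
\end{proof}

\begin{Prp}\label{prp:gap}
There is $\delta=\delta(\alpha,\beta,b)\in(0,1]$ such that, with $U=B(\delta N^2)$, every prior and every admissible ensemble satisfy
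\[
\E\omega_U(z\notin B(L))\le Ce^{-c\sqrt L}\qquad\text{for all }L\ge L_0N .
\]
\end{Prp}

\begin{proof}
We may assume $L<\delta N^2$. Put $L'=\min(2L,\delta N^2)$. Since $Z_{B(L')}\le Z_U\le Z$,
\[
\omega_U\big(B(L')\setminus B(L)\big)\le\omega_{B(L')}\big(B(L)^c\big)=1-\frac{Z_{B(L)}}{Z_{B(L')}}\le\omega\big(B(L)^c\big).
\]
Use the first inequality in the given ensemble. Then pass to the Gaussian ensemble by \eqref{eq:mult}, with $n=1$ and $D=B(L')$, and use the second inequality there. By Lem.~\ref{lem:gauss},
\[
\E\omega_U\big(B(L')\setminus B(L)\big)\le C\exp\big(2CL/N-c\sqrt L\big).
\]
Now $L/N\le\sqrt\delta\sqrt L$. If $2C\sqrt\delta\le c/2$, the right side is at most $Ce^{-c\sqrt L/2}$. Sum this bound over the levels $L,2L,4L,\dots$ below $\delta N^2$.
\end{proof}

This fixes $\delta$ for the rest of the paper. We record the cost of a cutoff. Let $D\subset D'$. The laws of $n$ replicas under $\omega_D$ and $\omega_{D'}$ satisfy
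\begin{equation}\label{eq:cutTV}
\|\omega_D-\omega_{D'}\|_{\mathrm{TV}}\le n\,\omega_{D'}(D^c).
\end{equation}
Suppose also that $D=-D$ and $\gamma(D)\ge1/2$. Then $1/2\le Z_D\le Z_{D'}\le e^{\beta\|X\|^2/2}$. Moreover $Z_{D'}\le2Z_D$ unless $\omega_{D'}(D^c)>1/2$. The Markov and Cauchy--Schwarz inequalities and \eqref{eq:op} give
\begin{equation}\label{eq:cutZ}
\E|\log Z_{D'}-\log Z_D|\le\log2+CN\big(\E\omega_{D'}(D^c)\big)^{1/2}.
\end{equation}

\begin{proof}[Proof of Thm.~\ref{thm:univ}]
Let $D_0=B(L_0N)$. Markov's inequality gives $\gamma(D_0)\ge1/2$. By Prop.~\ref{prp:gap} and Lem.~\ref{lem:gauss}, both $\E\omega_U(D_0^c)$ and $\EG\omega(D_0^c)$ are at most $Ce^{-c\sqrt N}$. By \eqref{eq:mult}, $\E\omega_{D_0}(F)$ and $\EG\omega_{D_0}(F)$ agree up to a factor $e^{CL_0}$. With \eqref{eq:cutTV}, this proves \eqref{eq:contig}.

If $f$ is $1$-Lipschitz, then $x\mapsto\E f(x+G)$ is within $1$ of $f$, and its derivatives of orders $1$ to $4$ are bounded by $3$. So \eqref{eq:add} and \eqref{eq:cutZ} yield
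\begin{equation}\label{eq:D0}
|\E f(\log Z_{D_0})-\EG f(\log Z)|\le C .
\end{equation}
A second use of \eqref{eq:cutZ}, now with $D'=U$, gives \eqref{eq:logZ}.
\end{proof}

\subsection{From plane rotations to the whole group}\label{sec:rot}

Making two patterns Gaussian produces exact invariance in one coordinate plane. We show that this costs $O(N^{-2})$ in squared Hellinger distance when $\lambda=1$. Thm.~\ref{thm:kac} then loses only a factor $K$.

\begin{proof}[Proof of Thm.~\ref{thm:rot}]
All densities and norms refer to $(\nu\otimes\gamma\otimes dy)^{\otimes n}$, which is invariant under the action of $SO(K)$. Let $p$ be the density of $P$. Fix $\mu<\mu'$ and put
\[
D=\Big\{z:\ z_\mu^2+z_{\mu'}^2\le\sqrt N,\quad\sum_{\rho\ne\mu,\mu'}z_\rho^4\le L_0N\Big\}\subset B((L_0+1)N)\subset U .
\]
By Lem.~\ref{lem:gauss} and \eqref{eq:contig}, both $\EG\omega(D^c)$ and $\E\omega_U(D^c)$ are at most $Ce^{-c\sqrt N}$.

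Let $\E_\tau$ interpolate, as in Lem.~\ref{lem:lind}, from the given ensemble ($\tau=0$) to the one in which columns $\mu,\mu'$ are made Gaussian ($\tau=1$). Let $p_\tau$ be the density of $(\sigma^\ell,z^\ell,y^\ell)_{\ell\le n}$ under $\E_\tau\omega_D$. The set $D$ is invariant under rotations of the plane $(\mu,\mu')$, and hence so is $p_1$. By \eqref{eq:cutTV},
\begin{equation}\label{eq:H1}
\|\sqrt p-\sqrt{p_0}\|_{L^2}^2\le\|p-p_0\|_{L^1}\le Ce^{-c\sqrt N}.
\end{equation}

\emph{Derivative of the density.} At a fixed point with all $z^\ell\in D$ we have $p_\tau=\E_\tau\tilde\varrho$, where
\[
\tilde\varrho(X)=\varrho(X)\prod_{\ell\le n}(2\pi\lambda^2)^{-K/2}e^{-|V^\ell|^2/2},\qquad V^\ell=\frac{y^\ell-g(\sigma^\ell)}\lambda .
\]
For $e=(i,\mu)$, the first two $\partial_e$-derivatives of the logarithm of the product are $\sum_\ell\sigma_i^\ell V_\mu^\ell/(\lambda\sqrt N)$ and $-n/(\lambda^2N)$. The higher ones vanish. With \eqref{eq:logder}, this gives
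\[
|\partial_e^4\tilde\varrho|\le CN^{-2}\Big(T_\mu+\lambda^{-4}\sum_\ell\big(1+(V_\mu^\ell)^4\big)\Big)\tilde\varrho .
\]
Replacing $X$ by $X+xe$ moves $V_\mu^\ell$ by at most $N^{-3/8}|x|$. It therefore multiplies $e^{-|V^\ell|^2/2}$ by at most
\[
\exp\big(N^{-3/8}|xV_\mu^\ell|\big)\le\exp\big(\tfrac1{10}(V_\mu^\ell)^2+3N^{-3/4}x^2\big).
\]
The factors $T_\mu$ and $\varrho$ change as in Prop.~\ref{prp:comp}. For large $N$, Lem.~\ref{lem:lind} thus applies with
\[
\Psi_e=C\lambda^{-4}N^{-2}\tilde T_\mu\tilde\varrho,\qquad \tilde T_\mu=(1+T_\mu)\exp\Big(\frac15\sum_\ell(V_\mu^\ell)^2\Big),
\]
and likewise in column $\mu'$. There are $2N$ positions to replace, so
\[
|\partial_\tau p_\tau|\le C\lambda^{-4}N^{-1}\,\E_\tau\big[(\tilde T_\mu+\tilde T_{\mu'})\tilde\varrho\big].
\]
By the Cauchy--Schwarz inequality,
\[
(\partial_\tau\sqrt{p_\tau})^2\le C\lambda^{-8}N^{-2}\,\E_\tau\big[(\tilde T_\mu+\tilde T_{\mu'})^2\tilde\varrho\big].
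\]
Now integrate over the point. Under $\tilde\varrho$ the $V^\ell$ are standard Gaussian and independent of the replicas, and $\E e^{2G^2/5}<\infty$. Hence
\[
\|\partial_\tau\sqrt{p_\tau}\|_{L^2}^2\le C\lambda^{-8}N^{-2}\big(1+\E_\tau\omega_D(z_\mu^8+z_{\mu'}^8)\big).
\]
The last expectation is bounded. Indeed $z_\mu^8\le N^2$ on $D$, so \eqref{eq:mult} and Lem.~\ref{lem:gauss} give
\[
\E_\tau\omega_D(z_\mu^8)\le C\,\EG\omega_D(z_\mu^8)\le C\big(\EG\omega(z_\mu^8)+N^2\,\EG\omega(D^c)\big)\le C .
\]
Integrating over $\tau$ and using \eqref{eq:H1}, we obtain $\|\sqrt p-\sqrt{p_1}\|_{L^2}\le C\lambda^{-4}N^{-1}$.

\emph{Use of the spectral gap.} Let $\Pi_{\mu\mu'}$ and $\Pi$ now denote averaging over the plane rotations and over $SO(K)$, acting on functions of $(\sigma^\ell,z^\ell,y^\ell)_{\ell\le n}$. They are orthogonal projections, and $\Pi_{\mu\mu'}$ fixes $\sqrt{p_1}$. So for every pair of indices,
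\[
\|\sqrt p-\Pi_{\mu\mu'}\sqrt p\|_{L^2}\le C\lambda^{-4}N^{-1}.
\]
Apply Thm.~\ref{thm:kac} to $O\mapsto\sqrt{p(O\cdot o)}$ and integrate over the point $o$. This gives
\[
\|\sqrt p-\Pi\sqrt p\|_{L^2}^2\le\frac CK\binom K2\lambda^{-8}N^{-2}\le C\lambda^{-8}N^{-1}.
\]
The function $\hat p=(\Pi\sqrt p)^2$ is invariant, and $\|p-\hat p\|_{L^1}\le2\|\sqrt p-\Pi\sqrt p\|_{L^2}$. The density of $\bar P$ is $\Pi p$, and $\Pi$ contracts $L^1$. Hence $\|p-\Pi p\|_{L^1}\le2\|p-\hat p\|_{L^1}$, which proves the bound. The last assertion is a marginal of the case $\lambda=1$.
\end{proof}

\subsection{Control of the macroscopic overlaps}\label{sec:macro}

We return to Def.~\ref{def:hop}, with all $K+1$ patterns as columns of $X$ and the uniform prior. Put $u=z/\sqrt{\beta N}$, so that $u_\mu=m_\mu+W_\mu/\sqrt{\beta N}$. For a set $S$ of indices and $v\in\R^S$, let $\h_v=\beta\sum_{\mu\in S}v_\mu\xi_1^\mu$.

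\begin{Lem}\label{lem:strict}
For $R,\theta>0$ there is $\Delta_1>0$ such that, for all $t$, all $S$ and all $|v|\le R$,
\[
\AG[\h_v]-\tfrac\beta2|v|^2\le\Lambda(|v|)-\Delta_1\,1_{\{|v|^2-\|v\|_\infty^2\ge\theta^2\}} .
\]
\end{Lem}

For $t=1$, the inequality without the last term is part of \cite[Thm.~1.4]{Ali}, where strictness is also announced. We need a gap that is uniform in $S$ and $t$, and we prove it in App.~\ref{app}.

Fix $R$ so large that
\[
\int_{|u|>R}e^{C_1\sqrt{\beta N}|z|}\gamma(dz)\le e^{-N}.
\]
Let $\mathcal B_\theta$ be the set of $u$ for which at least one of the following holds: $|u|>R$; two coordinates have modulus at least $\theta$; the distance from $\|u\|_\infty$ to $\M$ is at least $\theta$.

\begin{Prp}\label{prp:macro}
For every $\theta>0$, the event $u\in\mathcal B_\theta$ has quenched probability at most $e^{-cN}$, both under the Gibbs measure and under the reference state.
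\end{Prp}

\begin{proof}
We retain finitely many patterns, as in \cite{Ali,BD}. Call an event of the disorder \emph{very likely} if it fails with probability at most $e^{-cN}$, uniformly in $t$. We work on the very likely event $\|X\|\le C_1\sqrt N$. There, $\{|u|>R\}$ contributes at most $e^{-N}$ to $Z$.

\emph{Upper bounds.} Let $0<\eta\le\min(\theta/4,1/(\beta R))$. For $|u|\le R$, put $S=\{0\}\cup\{\mu:|u_\mu|>\eta\}$ and $v=u_S$. Then $|S|\le1+R^2/\eta^2$, and the remaining hidden variables lie in
\[
D=\{z:|z|^2\le\beta R^2N\}\cap B(\beta^2R^2\eta^2N^2).
\]
For any such $S$ and any $v\in\R^S$ with $|v|\le R$, define
\[
Y(S,v)=\frac1N\log\Big(2^{-N}\sum_\sigma e^{\beta\sum_{\mu\in S}v_\mu\xi^\mu\cdot\sigma}\int_De^{\sqrt\beta\sum_{\mu\notin S}z_\mu g_\mu(\sigma)}\gamma(dz)\Big).
\]
Condition on the columns in $S$, apply \eqref{eq:add} to the others, and then drop the restriction to $D$. With Rmk.~\ref{rmk:W1}, we get
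\[
\E Y(S,v)\le\AG[\h_v]+C\eta^2+o(1),
\]
uniformly in $S,v,t$. The constant $C$ does not depend on $\eta$.

As a function of $X$, $Y(S,v)$ is convex and $CN^{-1/2}$-Lipschitz. Talagrand's convex concentration for the signs, followed by Gaussian concentration, bounds the probability of a deviation $x$ by $Ce^{-cx^2N}$. When $\|X\|\le C_1\sqrt N$, $Y$ is also $\beta C_1$-Lipschitz in $v$. There are polynomially many sets $S$. A union bound over these sets and over a finite net in $v$ shows that, very likely,
\begin{equation}\label{eq:Y}
Y(S,v)\le\AG[\h_v]+C\eta^2+\eta\qquad\text{for all }S,v .
\end{equation}

Suppose that $u\in\mathcal B_\theta$ and $|u|\le R$. We claim that
\begin{equation}\label{eq:Delta}
\AG[\h_v]-\tfrac\beta2|v|^2\le A-2\Delta
\end{equation}
for some $\Delta\in(0,1/2]$ that does not depend on $\eta$. If $|v|^2-\|v\|_\infty^2\ge(\theta/4)^2$, this follows from Lem.~\ref{lem:strict}. Otherwise, all coordinates of $u$ but one are at most $\theta/4$ in modulus, and $|v|$ is within $\theta/4$ of $\|u\|_\infty$. Then $|v|$ is at distance at least $\theta/2$ from $\M$, and \eqref{eq:Delta} follows from Lem.~\ref{lem:strict} and the continuity of $\Lambda$.

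Under $\gamma$, the density of $v$ is $(\beta N/2\pi)^{|S|/2}e^{-\beta N|v|^2/2}$. Integrate the bound \eqref{eq:Y} over $v$, sum over $S$, and take $\eta$ small. For any fixed $\Delta'>0$ we find that, very likely,
\begin{equation}\label{eq:up}
Z_{\{u\in\mathcal B_\theta\}}\le e^{N(A-\Delta)},\qquad Z\le e^{N(A+\Delta')}.
\end{equation}

\emph{Lower bounds.} Let $\bar m=\max\M$ and
\[
Z^*=2^{-N}\sum_\sigma\exp\Big(\beta N\Big(\bar mm_0-\frac{\bar m^2}2\Big)+\frac\beta2\sum_{\mu\ge1}g_\mu^2\Big)\le Z .
\]
Introduce hidden variables for the patterns $\mu\ge1$ and restrict them to $D_0$. By \eqref{eq:D0}, with prior proportional to $e^{\beta N\bar mm_0}$, the logarithm of the restricted sum has mean $N(A+o(1))$. On $D_0$ we have $|z|^2\le\sqrt{KL_0N}$, so this logarithm concentrates as above. Hence $Z^*\ge e^{N(A-\Delta')}$ is very likely. With \eqref{eq:up} and $\Delta'<\Delta/2$, this settles the Gibbs measure.

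If $\bar m>0$, let $Z^+$ be the part of $Z$ with $m_0\ge\underline m$. Since $2\bar mm_0-\bar m^2=m_0^2-(m_0-\bar m)^2$,
\[
Z^*\le Z^++e^{-\beta N(\bar m-\underline m)^2/2}Z .
\]
Taking also $\Delta'<\beta(\bar m-\underline m)^2/8$, we get $Z^+\ge\frac12e^{N(A-\Delta')}$. This settles the reference state.
\end{proof}

\subsection{Back to the Hopfield model}\label{sec:end}

We first check that the noise does not degenerate. For every prior and admissible ensemble,
\begin{equation}\label{eq:small}
\E\omega(|g|^2\le c_0K)\le e^{-cN}
\end{equation}
if $c_0>0$ is small enough. Indeed $Z\ge1$, so the left side is at most
\[
e^{(1+\beta/2)c_0K}\max_\sigma\prod_\mu\E e^{-g_\mu(\sigma)^2}.
\]
Each factor in the product is at most $1-c$, because $\E g_\mu(\sigma)^2=1$ and $\E g_\mu(\sigma)^4\le C$.

\begin{proof}[Proof of Thm.~\ref{thm:single}]
We use the following consequence of the Marcinkiewicz--Zygmund inequality. Take $K$ independent centered variables whose moments of each order are bounded by a power of $\log N$. Their average is then at most $N^{-9/20}$ in modulus, except with probability smaller than any power of $N$.

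Let $\mathcal G$ be the set of $x\in\R^K$ such that, with $r=|x|^2/K$,
\[
r\le C,\qquad\|x\|_\infty\le C\sqrt{\log N},\qquad\Big|\frac1K\sum_\mu x_\mu^j-r^{j/2}\,\E G^j\Big|\le N^{-2/5}\quad(1\le j\le p).
\]
A uniform direction is a normalized Gaussian vector. So Lem.~\ref{lem:gauss} and the fact just recalled give $\EG\omega(z\notin\mathcal G)\le N^{-d-3}$ for every prior, if $C$ is large.

In the Hopfield model, let $z^{(\rho)}$ be $z$ with coordinate $\rho$ removed. Given $\xi^\rho$, the Gibbs law of $(\sigma,z^{(\rho)})$ conditioned on $z^{(\rho)}\in U$ is $\omega_U$ for the prior $\nu\propto e^{\beta Nm_\rho^2/2}$. By Thm.~\ref{thm:univ}, the event $z^{(\rho)}\in U\setminus\mathcal G$ has probability at most $CN^{-d-3}$.

We may decrease $\theta$ so that $\beta^2R^2\theta^2\le\delta$. By Prop.~\ref{prp:macro} we may assume $u\notin\mathcal B_{\theta/2}$. Then $z^{(\rho)}\in U$ for the index $\rho$ of the largest $|u_\rho|$. A union bound over $\rho$ gives $z^{(\rho)}\in\mathcal G$, except with probability $CN^{-d-2}$. We may also assume $\|W\|_\infty\le C\sqrt{\log N}$. By \eqref{eq:HS},
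\begin{equation}\label{eq:gmax}
\max_{\mu\ne\rho}|g_\mu|\le C\sqrt{\log N},
\end{equation}
which proves i).

For ii), let $H_j$ be the monic Hermite polynomials. They satisfy $\E H_j(x+G)=x^j$. Also $\E H_j(\sqrt rG)$ equals $(r-1)^{j/2}\E G^j$ for even $j$ and vanishes for odd $j$. Condition on $(X,\sigma)$. For every $\rho$ satisfying \eqref{eq:gmax}, the moment inequality applied to $W$ gives
\[
\Big|\frac1K\sum_{\mu\ne\rho}\big(H_j(z_\mu)-\beta^{j/2}g_\mu^j\big)\Big|\le N^{-2/5},\qquad j\in\{2,p\},
\]
except with probability smaller than any power of $N$. Since $z^{(\rho)}\in\mathcal G$, it follows that
\[
\frac{\beta^{j/2}}K\sum_{\mu\ne\rho}g_\mu^j=\E H_j(\sqrt rG)+O(N^{-2/5}),\qquad r=|z^{(\rho)}|^2/K .
\]
If $\rho\ne\mu_*$, then $|g_\rho|\le|g_{\mu_*}|\le C\sqrt{\log N}$, so we may replace $\rho$ by $\mu_*$ on the left. The case $j=2$ gives $r-1=\beta s+O(N^{-2/5})$, and hence $s\le C$. The case $j=p$ then gives the moment estimate. The bound $s\ge c$ follows from \eqref{eq:small} and a union bound over the removed index.

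The first claim in iii) holds because $u\notin\mathcal B_{\theta/2}$ and $\|u-m\|_\infty=o(1)$. For the second, suppose that $|m_{\mu_*}|\le\sqrt\delta/(2\beta R)$. Then $\|z\|_4^4\le\beta^2N^2R^2\|u\|_\infty^2\le\delta N^2$. Apply Thm.~\ref{thm:univ} and Lem.~\ref{lem:gauss} to all $K+1$ columns, with the uniform prior. They show that the event $\{z\in U,\ \|z\|_\infty>C\sqrt{\log N}\}$ has probability at most $N^{-d-2}$. Outside it, $\|g\|_\infty\le C\sqrt{\log N}$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{thm:states}]
Choose $\theta$ with $\beta^2R^2\theta^2\le\delta$, and with $\theta<\underline m/2$ if $\M\ne\{0\}$. By Prop.~\ref{prp:macro} we may assume $u\notin\mathcal B_\theta$. If $\M=\{0\}$, all $K+1$ coordinates of $u$ are below $\theta$ in modulus. Otherwise $u_0\ge\underline m/2$ except with probability $e^{-cN}$, and then all other coordinates are below $\theta$. In both cases the relevant hidden variables satisfy $\|z\|_4^4\le\beta^2R^2\theta^2N^2$. Thus $\E\omega(z\notin U)\le e^{-cN}$. The rest of i) follows from \eqref{eq:cutTV} and \eqref{eq:cutZ}.

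For ii), we have $\E\omega_U(|z_\mu|>x)\le Ce^{-cx^2}$ for all $x\ge0$. When $x^4\le L_0N$, this follows from \eqref{eq:contig} and Lem.~\ref{lem:gauss}. For larger $x$ it follows from Prop.~\ref{prp:gap}. With i) and \eqref{eq:HS}, this proves ii) for $x\le C_1\sqrt N$. The remaining range is covered by \eqref{eq:op}.

For iii), use Thm.~\ref{thm:rot} with $n=1$ and $\lambda=N^{-1/10}$. The law of $y/|y|$ is within $CN^{-1/10}$ of the uniform law. A uniform direction is $\Gamma/|\Gamma|$ for a standard Gaussian vector $\Gamma$, and $|\Gamma|^2/K=1+O(K^{-1/2})$ in probability. Moreover,
\[
K\,\PP\big(G^2>2\log K-\log(\pi\log K)+2x\big)\to e^{-x}.
\]
So $K\|y\|_\infty^2/|y|^2$ has the stated limit law. With probability tending to one, we have $\|y-g\|_\infty\le C\lambda\sqrt{\log N}$, $|y-g|\le2\lambda\sqrt K$ and, by \eqref{eq:small}, $|g|^2\ge c_0K$. Replacing $y$ by $g$ therefore changes the statistic by $O(\lambda\log N)=o(1)$.

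Finally, let $0\notin\M$ and $t=1$. By Thm.~\ref{thm:single}, $\sum_\mu m_\mu^4\ge(\min\M/2)^4$ with quenched probability at least $1/2$. The $K+1$ patterns are exchangeable, which gives the last assertion.
\end{proof}

\section{Discussion and open questions}\label{sec:disc}

At every positive load and temperature, the overlaps of the Hopfield model separate into at most one macroscopic signal and a Gaussian noise, with nothing in between. The microscopic part of the proof uses no information on the overlap between replicas. This is why replica symmetry breaking does not affect it. Since the prior is arbitrary, Thms.~\ref{thm:univ} and \ref{thm:rot} also apply to metastable states defined by confining $m_0$ to an interval and $z$ to $U$.

Several questions remain open. Our constants depend on $\beta$, so ground states are not covered. Thm.~\ref{thm:univ} gives contiguity, and we do not know whether the binary and Gaussian replica laws merge in total variation in the spin-glass phase. In the retrieval region, the rotational symmetry and the Gumbel law are proved for the state of a prescribed pattern. For the pattern that the disorder favors, we have only Thm.~\ref{thm:single}. Finally, when $\M$ contains both $0$ and a positive value, we do not decide whether \eqref{eq:NC} holds without conditioning.

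\appendix
\section{Two properties of the limiting pressure}\label{app}

\begin{proof}[Proof of Lem.~\ref{lem:strict}]
\emph{The range of $r$.} Test \eqref{eq:formula} with the Dirac mass at a point $q_0<1$ such that $\beta(1-q_0)\le1/2$. With $a=\alpha\beta r^2/2$,
\[
\phi_{a,\zeta}(0,x)\le a(1-q_0)+|x|+\sqrt{2a}\le\alpha r^2/4+|x|+r\sqrt{\alpha\beta}.
\]
Since $\E|\h_v|\le\beta R$, the expression in braces is at most $-1$ for $r$ above some $\bar r=\bar r(\alpha,\beta,R)$. On the other hand $\AG[\h_v]\ge0$. We may thus restrict to $a\le\bar a=\alpha\beta\bar r^2/2$.

\emph{Uniform strict concavity.} Let $\zeta$ have finite support. By the Cole--Hopf recursion, $\phi=\phi_{a,\zeta}$ is even, convex and smooth in $x$, with $|\phi_x|\le1$ and bounded higher derivatives. Differentiating \eqref{eq:PDE}, we find that $w=-\phi_{xxx}$ satisfies
\[
-\partial_qw=a\big(w_{xx}+2\zeta\phi_xw_x+6\zeta\phi_{xx}w\big),\qquad w(q,0)=0,\qquad w(1,x)=\frac{2\sinh x}{\cosh^3x}.
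\]
Let $\mathsf B$ be a Brownian motion, and let $d\mathsf Y=2a\zeta\phi_x(q,\mathsf Y)\,dq+\sqrt{2a}\,d\mathsf B$ with $\mathsf Y_0=x>0$. Apply the Feynman--Kac formula with killing at $0$. The potential $6a\zeta\phi_{xx}$ is non-negative, so
\[
w(0,x)\ge\PP\Big(\sup_{q\le1}|\mathsf Y_q-x|\le\frac x2\Big)\min_{[x/2,\,3x/2]}w(1,\cdot).
\]
The drift is at most $2a$ in modulus. By Girsanov's theorem and the Cauchy--Schwarz inequality, the probability is at least
\[
e^{-2\bar a}\,\PP\Big(\sqrt{2\bar a}\sup_{q\le1}|\mathsf B_q|\le\frac x2\Big)^2 .
\]
Hence $w(0,\cdot)$ is bounded below on $(0,\infty)$ by a positive continuous function that depends only on $\bar a$. Define $\psi$ by $\psi(x^2)=\phi(0,x)$. Then
\[
-\psi''(x^2)=\frac1{4x^3}\int_0^xx'\,w(0,x')\,dx',
\]
so $-\psi''$ has a lower bound of the same kind. Put $x_0=\E\h_v^2=\beta^2|v|^2\le\beta^2R^2$. Taylor's formula gives, for all $x\ge0$,
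\begin{equation}\label{eq:breg}
\psi(x)\le\psi(x_0)+\psi'(x_0)(x-x_0)-c\,1_{\{|x-x_0|\ge\beta^2\theta^2\}},
\end{equation}
where $c>0$ depends only on $\bar a,\beta,R,\theta$.

\emph{Fluctuations of the squared field.} Every entry has fourth cumulant at least $-2$. Therefore
\[
\operatorname{Var}(\h_v^2)\ge2\beta^4\big(|v|^4-\|v\|_4^4\big)\ge2\beta^4\big(|v|^2-\|v\|_\infty^2\big)^2 .
\]
Also $\E\h_v^8\le C\beta^8R^8$. If $|v|^2-\|v\|_\infty^2\ge\theta^2$, the Paley--Zygmund inequality gives $\PP(|\h_v^2-x_0|\ge\beta^2\theta^2)\ge c$. Taking expectations in \eqref{eq:breg}, we obtain in all cases
\[
\E\phi_{a,\zeta}(0,\h_v)\le\phi_{a,\zeta}(0,\beta|v|)-\Delta_1\,1_{\{|v|^2-\|v\|_\infty^2\ge\theta^2\}} .
\]
This extends to all $\zeta\in\mathcal P_{<1}$, by continuity of $\phi_{a,\zeta}$ in $\zeta$. Insert it in \eqref{eq:formula} and use that $\phi_{a,\zeta}$ is even.
\end{proof}

\begin{proof}[Proof of Prop.~\ref{prp:explicit}]
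Choose $\vartheta$ with $\pi/2<1+\vartheta<1+\sqrt\alpha$. Take $K+1$ standard Gaussian patterns and multiply $\xi^0$ by $\sqrt{1+\vartheta}$. The rows of the resulting matrix $X$ are $N$ samples from a Gaussian law with one covariance spike of strength $\vartheta$.

Onatski, Moreira and Hallin \cite{OMH} proved that for $\vartheta<\sqrt\alpha$ the joint law of the sample covariance eigenvalues is contiguous to its law at $\vartheta=0$. In both cases the law of $XX^{\mathsf T}$ is invariant under orthogonal conjugation. So the contiguity extends to $XX^{\mathsf T}$, which determines the partition function. All the random pressures in this proof have variance $O(1/N)$, by the Gaussian Poincar\'e inequality. It follows that the spiked model has limiting pressure $\AG[0]=\Lambda(0)$.

Let $m_0$ be the overlap with $\xi^0$ before it is multiplied. For every $x\ge0$,
\[
\tfrac12\beta(1+\vartheta)m_0^2\ge xm_0-\frac{x^2}{2\beta(1+\vartheta)},
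\qquad\text{hence}\qquad
\AG[xG]\le\Lambda(0)+\frac{x^2}{2\beta(1+\vartheta)} .
\]
Write $G=\epsilon|G|$ in law and apply Jensen's inequality to the moduli of the fields. This gives $\AG[\beta m\epsilon]\le\AG[\beta m\sqrt{\pi/2}\,G]$. Therefore
\[
\Lambda(m)\le\Lambda(0)-\frac{\beta m^2}2\Big(1-\frac\pi{2(1+\vartheta)}\Big),
\]
and $0$ is the only maximizer.
\end{proof}

\end{document}
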